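# Optimal commitment in LQG Stackelberg games with private observations and patient players

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a discrete-time linear-quadratic-Gaussian (LQG) game with one leader and several followers. Observations are private and need not be nested, actions are public, and there are no messages or payments. The leader may commit to any nonlinear, randomized, history-dependent strategy. We assume a stable plant started in steady state, nondegenerate observations, strictly convex action costs, and that the leader can affect every follower's cost. We determine the limit of her optimal cost as the discount factor tends to one and the followers' equilibrium error tends to zero. It equals the team cost plus one information rent per follower, and each rent is the value of a small semidefinite program. All asymptotically optimal commitments produce the same limiting actions, which follow a finite-dimensional linear recursion. With one follower and a rank condition, the same limit holds for exact best responses under any tie-breaking. We solve a security example in closed form.

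## I. Introduction

A defender who patrols a set of sites, or a regulator who oversees several firms, announces a policy and then faces agents who know things that she does not. These agents anticipate how their present actions will change her future ones. She must choose the policy that serves her best once they respond optimally.

Such games resist dynamic programming, because promises about the future determine incentives in the present. Vasal [1] describes their general solution as an open question. For finite games with private Markov types and public actions, he proposes a backward recursion on the common belief, in which the leader is optimal after every history. We take up the question for the LQG counterpart of that model, with a leader who commits once and for all. We also allow noisy and correlated observations.

The classical closed-loop solutions of linear-quadratic Stackelberg games let the leader enforce her team optimum when she knows what the follower knows [2], [3]. Work on asymmetric observations treats nested information [4], [5], or controls adapted to fixed filtrations [6]. Recursive reformulations of closed-loop commitment appear in [7], [8], and LQG mechanisms with payments in [9]. The closest results concern patient players with finitely many types, whose reports are disciplined by statistical tests [10]–[13]. In particular, [12] characterizes the limit payoffs of sender–receiver games for a special class of Markov chains. To our knowledge, no earlier result identifies the optimal closed-loop commitment in an LQG game whose followers have evolving private information.

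We solve this problem in the patient limit, under assumptions (A1)–(A3) below. The solution has three parts.

1. A follower earns a rent only on those of his innovations that are independent of everything the other players ever observe. The leader can verify the rest of his information.
2. On these innovations, all incentive constraints reduce to one Lyapunov inequality.
3. Nonlinear outcomes give no advantage. The optimal outcome is a linear function of the current innovations, the common state estimate, and one multiplier state per follower.

Several tools are borrowed. Checking reports against correlated information goes back to [14]. Detection by secret noise is the dynamic watermarking of [15]. Encoding messages in the low-order digits of actions comes from [16], [17]. Lies that preserve the law of the innovations are studied in [18], and multipliers serve as states in [19]. We do not use the theorems of [1].

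Section II gives the model and Section III the preliminaries. Section IV contains the algorithm and the main theorems. Section V specializes to Markov types, Section VI solves an example, and Section VII concludes. The proofs are in the appendices.

### A. Notation

The index $i$ ranges over all players, $j$ over followers, and $-j$ means all players except $j$, including the leader. We write $|\cdot|$ for the Euclidean or Frobenius norm. For a discount factor $\delta\in(0,1)$, put
$$\theta_t=(1-\delta)\delta^{t-1},\qquad \mathbb E_\delta f=\sum_{t\ge1}\theta_t\,\mathbb E f_t,\qquad \langle f,g\rangle=\mathbb E_\delta f^\top g,\qquad \|f\|^2=\langle f,f\rangle .$$
Matrix sequences are multiplied by convolution, and they act on processes by $(Ff)_t=\sum_{k=0}^{t-1}F_kf_{t-k}$. Thus $\|Ff\|\le\|f\|\sum_k|F_k|$. A matrix is *stable* if its spectral radius is below one.

## II. Model

Player $0$ is the leader and players $1,\dots,M$ are the followers. At each time $t\ge1$ they simultaneously choose actions $a_t^i$ in Euclidean spaces of positive dimension. The state $x_t\in\mathbb R^n$ satisfies
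$$x_t=Ax_{t-1}+Ba_{t-1}+\zeta_t,\qquad t\in\mathbb Z,$$
where the $\zeta_t$ are i.i.d. centered Gaussian vectors and $a_t=0$ for $t\le0$. Write $x=s+u$, where $s$ is the stationary uncontrolled process and $u_t$ is the effect of past actions.

At time $t$, player $i$ knows $(H_ix_\tau)_{\tau\le t}$ and $a_{1:t-1}$. Since $u$ is public, he effectively observes $y^i=H_is$. Measurement noise can be included by enlarging the state, and a player may have no observation. A strategy $\sigma^i$ consists of Borel functions of this information and of a private random seed.

Player $i$ minimizes
$$J^i_\delta(\sigma)=\|C_ix+D_ia\|^2=\|C_is+P_ia\|^2,$$
where $P_{i,0}=D_i$ and $P_{i,k}=C_iA^{k-1}B$ for $k\ge1$. We make three assumptions.

**(A1)** $A$ is stable, and the spectral density of $y=(y^0,\dots,y^M)=Hs$ is positive definite on the unit circle.

**(A2)** There is $\alpha>0$ such that $|C_0u+D_0a|^2\ge\alpha|a|^2$ and $|C_ju+D_ja|^2\ge\alpha|a^j|^2$ for all $a$ and all $u$ in the reachable subspace of $(A,B)$.

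**(A3)** For each follower $j$, some $P_{j,k}$ has a nonzero entry in the columns of $a^0$.

Assumption (A2) covers the usual costs with positive definite action weights, as well as tracking costs when $B=0$. Assumption (A3) says that the leader can affect each follower's cost.

## III. Preliminaries

### A. Stackelberg value

**Definition 1.** A profile $\sigma$ is an *$\varepsilon$-equilibrium of the followers* if no follower can lower his cost by more than $\varepsilon$ by changing his own strategy. Let $V_\delta(\varepsilon)$ be the infimum of $J^0_\delta(\sigma)$ over such profiles.

Thus $V_\delta(0)$ is the strong Stackelberg value.

### B. Common estimate

Replace $s_t$ by $\mathbb E[s_t\mid y_\tau,\tau\le t]$. The estimation error is independent of all observations and actions up to time $t$. The replacement therefore lowers each cost by a constant that depends on neither $\sigma$ nor $\delta$. We subtract these constants throughout, and keep the letters $s$ and $x$ for the estimates.

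The steady-state Kalman filter [20] gives
$$s_t=As_{t-1}+Ew_t,\qquad y_t=Hs_t .$$
Here the innovations $w_t$ are i.i.d. standard Gaussian vectors that generate the same filtration as $y$, and $HE$ is invertible. By (A1), $\bar A=A-E(HE)^{-1}HA$ is stable, and
$$w_t=\sum_{k\ge0}\Psi_ky_{t-k},\qquad \Psi_0=(HE)^{-1},\qquad \Psi_k=-\Psi_0HA\bar A^{k-1}E\Psi_0\quad(k\ge1).$$
So $\Psi$ is the convolution inverse of $(HA^kE)_{k\ge0}$. Let $\Psi_k^{-j}$ consist of the columns of $\Psi_k$ that multiply $y^{-j}$.

### C. Plans and forgeable shocks

A *plan* is a square-summable matrix sequence $Y=(Y_k)_{k\ge0}$ such that player $i$'s rows of $Y_0$ have the form $F_iH_iE$ for some $F_i$. In the actions $a=Yw$, each player uses his own current observation and everyone's past observations. The long-run costs of a plan are
$$J^i(Y)=\sum_{k\ge0}|C_iA^kE+(P_iY)_k|^2 .$$

**Definition 2.** The space of shocks that are *forgeable* by follower $j$ is
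$$\mathcal F_j=\{v:\ H_{-j}A^kEv=0\ \text{ and }\ v^\top\Psi_k^{-j}=0\ \text{ for all }k\ge0\}.$$

The first condition says that the shock $v^\top w_t$ never moves another player's observation. The second says that follower $j$ can compute it from his own observations. By the Cayley–Hamilton theorem, it suffices to impose both conditions for $k\le n$.

Let the columns of $V_j$ be an orthonormal basis of $\mathcal F_j$, and those of $N_j$ an orthonormal basis of $\sum_kA^kE\mathcal F_j$. Put $A_j=N_j^\top AN_j$ and $E_j=N_j^\top EV_j$. Then $AN_j=N_jA_j$, $H_{-j}N_j=0$, the matrix $A_j$ is stable, and $(A_j,E_j)$ is controllable. Define
$$Z_j(Y)=-\sum_{k\ge0}(A_j^\top)^kN_j^\top C_j^\top(P_jY)_kV_j,$$
$$\mathcal K_j=\{\Pi E_j:\ \Pi=\Pi^\top,\ \Pi-A_j^\top\Pi A_j\succeq0\}.$$
The matrix $Z_j(Y)$ describes how the follower's gain from a reported shock depends on his hidden state.

**Definition 3.** A plan is *implementable* if $Z_j(Y)\in\mathcal K_j$ for every $j$.

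A follower with $\mathcal F_j=\{0\}$ imposes no constraint, and his terms are omitted below.

## IV. Algorithm for computing the optimal commitment

### A. Backward step

**1. Team problem.** Solve the Riccati equation
$$X=C_0^\top C_0+A^\top XA-K^\top RK,$$
$$R=D_0^\top D_0+B^\top XB,\qquad K=-R^{-1}(D_0^\top C_0+B^\top XA),$$
with $A+BK$ stable. By (A2), $D_0$ has full column rank and $(A,B,C_0,D_0)$ has no zero on the unit circle. Hence this solution exists and $R\succ0$ [21].

Let $Y_0^\circ$ minimize $|R^{1/2}(Y_0-KE)|^2$ over the first coefficients of plans. Put
$$Y_k^\circ=K(A+BK)^{k-1}(AE+BY_0^\circ)\quad(k\ge1),\qquad V^{\rm team}=J^0(Y^\circ).$$

**2. Sensitivities.** For each follower, solve the linear equation
$$S_j=N_j^\top C_j^\top(C_j+D_jK)+A_j^\top S_j(A+BK),$$
and put $G_j=N_j^\top C_j^\top D_j+A_j^\top S_jB$. Let $R^{(j)}$ have the inverse of the $(j,j)$ block of $R$ as its $(j,j)$ block, and zeros elsewhere. Put
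$$W_j=G_jR^{(j)}G_j^\top+\sum_{k\ge1}(A_j^\top)^kG_jR^{-1}G_j^\top A_j^k .$$

**3. Rents.** For each follower, let $\Lambda_j$ solve the semidefinite program
$$\min_\Lambda\ \operatorname{tr}(\Lambda^\top W_j\Lambda)\quad\text{subject to}\quad Z_j(Y^\circ)+W_j\Lambda\in\mathcal K_j .\tag{1}$$
Set
$$V^*=V^{\rm team}+\sum_j\operatorname{tr}(\Lambda_j^\top W_j\Lambda_j).$$

### B. Forward recursion

Let $Y^*$ be the impulse response from $w$ to $a$ of the system
$$\begin{aligned}
a_t&=K\bar x_t+Y_0^\circ w_t-\sum_j\big(R^{-1}G_j^\top A_j\lambda^j_{t-1}+R^{(j)}G_j^\top\Lambda_jV_j^\top w_t\big),\\
\bar x_{t+1}&=A(\bar x_t+Ew_t)+Ba_t,\\
\lambda^j_t&=A_j\lambda^j_{t-1}+\Lambda_jV_j^\top w_t .
\end{aligned}\tag{2}$$
Here $\bar x_t$ is the common prediction of the state and $\lambda^j_t$ is the multiplier state of follower $j$.

**Lemma 1.** Under (A1)–(A2), the minimum in (1) is attained. The plan $Y^*$ is the unique minimizer of $J^0$ among implementable plans, $J^0(Y^*)=V^*$, and $Y_k^*$ decays geometrically.

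*Proof.* See Appendix A. ∎

**Theorem 1.** Assume (A1)–(A3), and let $\varepsilon>0$.

(a) There are a profile $\sigma$ and $\delta_0<1$ such that, for every $\delta\in[\delta_0,1)$, $\sigma$ is an $\varepsilon$-equilibrium of the followers and $J^0_\delta(\sigma)\le V^*+\varepsilon$.

(b) Suppose also that $M=1$, and that $W_1$ is nonsingular or $\mathcal F_1=\{0\}$. Then there are $\sigma^0$, $\delta_0<1$ and $\varepsilon'>0$ with the following property. For every $\delta\in[\delta_0,1)$, the follower has an exact best response to $\sigma^0$, and every $\varepsilon'$-best response costs the leader at most $V^*+\varepsilon$.

*Proof.* The players encode reports in their actions. The leader tests the reports and punishes failures by adding noise to her action. Part 1, in Appendix B, evaluates every deviation of a follower. Part 2, in Appendix C, derives the leader's guarantee. ∎

The converse shows that no commitment does better, and that the limiting outcome is unique.

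**Theorem 2.** Assume (A1)–(A2). Let $\delta_m\to1$ and $\varepsilon_m\to0$, and let $\sigma_m$ be an $\varepsilon_m$-equilibrium of the followers at $\delta_m$. Then
$$\liminf_mJ^0_{\delta_m}(\sigma_m)\ge V^* .$$
If $J^0_{\delta_m}(\sigma_m)\to V^*$, then the actions under $\sigma_m$ satisfy $\|a-Y^*w\|\to0$, with the norm taken at $\delta_m$.

*Proof.* See Appendix D. ∎

**Corollary 1.** Under (A1)–(A3),
$$\lim_{\varepsilon\downarrow0}\liminf_{\delta\uparrow1}V_\delta(\varepsilon)=\lim_{\varepsilon\downarrow0}\limsup_{\delta\uparrow1}V_\delta(\varepsilon)=V^* .$$
Under the hypotheses of Theorem 1(b), also $V_\delta(0)\to V^*$. Finally, $V^*=V^{\rm team}$ if and only if $Z_j(Y^\circ)\in\mathcal K_j$ for every $j$.

The limits follow from the two theorems, and the last statement follows from (1).

## V. Special case: Markov types

The LQG counterpart of the model in [1] has $x=(x^0,\dots,x^M)$, where player $i$ observes $x^i$ and the players' noises are independent and nondegenerate. Normalize the noises so that $H=E=I$. Then $\Psi_0=I$, $\Psi_1=-A$, and all later coefficients vanish. If $\mathcal X_j$ is the coordinate subspace of follower $j$, then
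$$\mathcal F_j=\{v:\ A^\top v\in\mathcal X_j\ \text{ and }\ A^kv\in\mathcal X_j\ \text{ for all }k\ge0\}.$$

When types interact only through actions, $A$ is block diagonal and $\mathcal F_j=\mathcal X_j$. The incentive constraint becomes
$$Z_j=Z_j^\top,\qquad Z_j\succeq A_j^\top Z_jA_j .$$
For a scalar type this is $Z_j\ge0$, a monotonicity condition of the kind found in [22]. If $W_j>0$, the rent is then $\min\{Z_j(Y^\circ),0\}^2/W_j$.

At the other extreme, suppose that every direction of a follower's type eventually affects some other type. Then $\mathcal F_j=\{0\}$, and he earns no rent.

## VI. Security example

Let $x_t=Ax_{t-1}+w_t$ list the deviations of $n$ site values from their means, with $A$ stable. Only the attacker observes $x$. The defender chooses patrols $a^0$ and the attacker chooses efforts $a^1$. Their stage costs are
$$|a^0-x|^2+|a^1|^2\qquad\text{and}\qquad|a^0+x|^2+|a^1-x|^2 .$$
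Thus the attacker wants to strike the valuable sites and to keep the patrols away from them.

Put $T=\sum_{k\ge1}(A^\top)^kA^k$. The algorithm gives
$$V^{\rm team}=n,\qquad G_1=[\,I\ \ {-I}\,],\qquad W_1=I+2T,\qquad Z_1(Y^\circ)=-T .$$
Program (1) minimizes $\operatorname{tr}[(\Pi+T)W_1^{-1}(\Pi+T)]$ over a cone of positive semidefinite matrices. Since $W_1^{-1}T\succeq0$, the minimum is at $\Pi=0$. Hence $\Lambda=(I+2T)^{-1}T$ and
$$\lim_{\delta\uparrow1}V_\delta(0)=n+\operatorname{tr}\big[T^2(I+2T)^{-1}\big].$$
The optimal outcome is
$$\lambda_t=A\lambda_{t-1}+\Lambda w_t,\qquad a_t^1=\lambda_t,\qquad a_t^0=A(x_{t-1}-\lambda_{t-1}).$$
The defender buys information by tolerating the attacks $\lambda_t$. The plan $Y=0$, which uses no information, costs $n+\operatorname{tr}T$. So she recovers at least half of the gap to the team cost.

The multiplier state can have infinite memory. In steady state,
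$$\lambda_t=\Lambda x_t+\sum_{k\ge1}A^{k-1}(A\Lambda-\Lambda A)x_{t-k}.$$
Suppose that $A$ is invertible and commutes with $\Lambda$. Then it commutes with $T$, and $T=A^\top(I+T)A$ shows that it commutes with $A^\top A$. So $A$ is normal. For an invertible non-normal $A$, every coefficient in the sum is therefore nonzero. By Theorem 2, asymptotically optimal patrols are then not a function of any fixed number of recent states.

## VII. Conclusion

For stable LQG games with private observations, the leader's patient limit cost is given by two Riccati equations and one semidefinite program per follower. The optimal outcome is linear, although the strategies that we use to enforce it are not.

The results concern the limit $\delta\to1$, and with several followers they concern approximate equilibria. The punishments have unbounded range, and the followers cannot leave the game. We do not cover unstable plants or pure information design, where (A3) fails.

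## Appendix A. Proof of Lemma 1

The cone $\mathcal K_j$ is closed. Indeed, let $Q=\Pi-A_j^\top\Pi A_j\succeq0$. Then $\Pi=\sum_k(A_j^\top)^kQA_j^k$, and controllability gives $\operatorname{tr}(E_j^\top\Pi E_j)\ge c\operatorname{tr}Q$ for some $c>0$. So $Q$ is bounded whenever $\Pi E_j$ is bounded.

The implementable plans therefore form a closed convex set containing $0$. By (A2), $J^0$ is strictly convex and coercive, so it has a unique minimizer on this set.

Let $T_0=E$ and $T_{k+1}=AT_k+BY_k$, so that $C_iA^kE+(P_iY)_k=C_iT_k+D_iY_k$. Put $U_k=Y_k-KT_k$. Since $A$ and $A+BK$ are stable, $Y\mapsto U$ is an affine bijection of square-summable sequences. Completing squares gives
$$J^0(Y)=\operatorname{tr}(E^\top XE)+\sum_k|R^{1/2}U_k|^2 .$$
Only $U_0$ is restricted by the definition of a plan. Hence $Y^\circ$ minimizes $J^0$ over all plans. With $\hat U=U-U^\circ$,
$$J^0(Y)=V^{\rm team}+\sum_k|R^{1/2}\hat U_k|^2 .$$

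The equation for $S_j$ gives
$$N_j^\top C_j^\top(C_jT_k+D_jY_k)=S_jT_k-A_j^\top S_jT_{k+1}+G_jU_k .$$
Multiply by $(A_j^\top)^k$ and sum over $k$. The terms in $S_j$ telescope, and we obtain
$$Z_j(Y)=Z_j(Y^\circ)-\sum_k(A_j^\top)^kG_j\hat U_kV_j .\tag{3}$$

Definition 2 with $k=0$ shows that $\mathcal F_j$ lies in the row space of $H_jE$ and is orthogonal to that of $H_iE$ for $i\ne j$. So the spaces $\mathcal F_j$ are mutually orthogonal. Also, $\hat U_0V_j$ vanishes outside player $j$'s rows and is otherwise arbitrary. Replacing $\hat U_k$ by $\sum_j\hat U_kV_jV_j^\top$ gives a plan with the same $Z_j$ and no greater cost. The problem therefore splits across followers.

Consider the linear map from $(\hat U_kV_j)_k$ to $Z_j(Y)-Z_j(Y^\circ)$ in (3). In the $R$-weighted inner product, its adjoint sends $\Lambda$ to
$$\hat U_0V_j=-R^{(j)}G_j^\top\Lambda,\qquad \hat U_kV_j=-R^{-1}G_j^\top A_j^k\Lambda\quad(k\ge1).$$
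This sequence has image $W_j\Lambda$ and squared norm $\operatorname{tr}(\Lambda^\top W_j\Lambda)$. A preimage of least norm lies in the range of the adjoint. This gives (1) and (2), and the system (2) is stable. ∎

## Appendix B. Part 1: Followers

Fix an implementable plan $Y$ with $\sum_k|Y_k|<\infty$. For each large integer $m$ we construct a profile. Its parameters are chosen in the following order: $\eta=1/m$, the message grids, a fine rate $L$, a precision $\gamma\le1$, a lattice spacing $h$, and a threshold $\delta_m\ge1-1/m$.

The symbols $O(1)$ and $o(1)$ refer to $m\to\infty$. They are uniform in $\delta\in[\delta_m,1)$ and in the deviations considered. Constants $c_m$ may depend on $\eta$ and the grids, but not on $L,\gamma,h,\delta$. We absorb into $o(1)$ the effects of initial conditions and of shifts by at most $n+1$ periods.

### Construction

*Messages.* Player $i$ privately draws i.i.d. standard Gaussian vectors $\xi^i_t$ of the dimension of $y^i_t$, with $\xi_t^i=0$ for $t\le0$. His honest message is $\mu_t^i=(\hat y_t^i,\hat\xi_t^i)$. It is obtained by rounding $y_t^i+\eta\xi_t^i$ and $\xi^i_{t-n-1}$ to finite grids, with root-mean-square errors at most $\eta^2$. Thus each report carries a small noise, which is disclosed $n+1$ periods later.

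From the messages, everyone computes
$$\hat w_t=\Psi_0(\hat y_t-HA\hat s_{t-1}),\qquad \hat s_t=A\hat s_{t-1}+E\hat w_t,\qquad \hat s_0=0 .$$
Then $H\hat s=\hat y$ and $\hat w=\Psi\hat y$. We put $\hat w_t=0$ for $t\le0$, and $q^j=P_jY\hat w$.

*Coding.* For the grid messages $\mu=(\hat y,\hat\xi)$ of player $i$, choose distinct points $\chi_i(\mu)$ within $\gamma$ of $F_i\hat y$. Extend $\chi_i^{-1}$ to a continuous map $\phi_i$ from his action space into the bounding box of the grid. Define the public offset
$$p_t^i=\sum_{k\ge1}Y_k^i\hat w_{t-k}-F_iH_iA\hat s_{t-1},$$
where $Y_k^i$ denotes his rows of $Y_k$. Whatever follower $j$ plays, his message is read as $\phi_j(a_t^j-p_t^j)$.

An honest follower plays $p_t^j+\chi_j(\mu_t^j)$. The leader plays $p_t^0+\chi_0(\mu_t^0)+\nu_t$, where the noise $\nu_t$, defined below, has coordinates in $h\mathbb Z$. We take $h>2\max|\chi_0|$, so both $\nu_t$ and $\mu_t^0$ can be read from her action.

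Since $(Y\hat w)^i_t=p_t^i+F_i\hat y_t^i$, we can write
$$a=Y\hat w+d+\nu,\tag{4}$$
where $\nu$ occupies the leader's coordinates, and $|d_t^i|\le\gamma$ for the leader and for every honest follower. Under any play, $\hat w$, $\hat s$, $Y\hat w$ and $q^j$ are bounded by $c_m$.

*Tests.* A test $g_t$ is plus or minus an entry of one of the following arrays, where $0\le k\le n$:
$$\hat s_t\hat s_t^\top-\operatorname{Cov}(s_t),\qquad \hat w_t\hat w_{t-k}^\top-\mathbf 1_{k=0}I,$$
$$|q_t^j|^2-\sum_l|(P_jY)_l|^2,\qquad \eta^{-1}\hat w_{t-n-1+k}\,\hat\xi_t^\top-\Psi_k .$$
There are finitely many tests, and each is bounded by $c_m$.

*Fines.* Put
$$\Phi_t^g=\max_{0\le\tau\le t}\sum_{l=1}^\tau(g_l-\sqrt\eta),\qquad f_{t+1}=L\Big(\sum_g(\Phi_t^g-\Phi_{t-1}^g)+\sum_j|d_t^j|^2\Big),\qquad f_1=0 .$$
Using fresh randomness, the leader draws each coordinate of $\nu_t$ independently as $h$ times the difference of two independent Poisson variables with mean $f_t/(2h^2)$. Thus $\nu_t$ has conditional mean zero and conditional covariance $f_tI$, and $|\nu_t|\le|\nu_t|^2/h$.

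Summation by parts shows that, under any play,
$$\mathbb E_\delta(\Phi^g_t-\Phi^g_{t-1})=(1-\delta)\,\mathbb E_\delta\Phi^g\ge\mathbb E_\delta g-\sqrt\eta .\tag{5}$$

### Honest play

**Lemma 2.** If $\gamma$ is small enough and $\delta_m$ is close enough to one, honest play gives $J^i_\delta=J^i(Y)+o(1)$ for every player.

*Proof.* Up to a decaying transient, $\hat w=w+\eta\Psi\xi+O(\eta^2)$ in $L^2$. Up to a term that vanishes as $t\to\infty$, each test is a stationary function of the i.i.d. sequence $(w,\xi)$, and its mean is $O(\eta)$.

For large $m$, this mean is below $\sqrt\eta$. By the ergodic theorem, the increments of $\Phi^g$ are then eventually zero almost surely. They are also bounded, so their discounted mean tends to zero as $\delta\to1$.

Take $\gamma$ with $L\gamma^2\le1/m$ and $\gamma\le1/m$, and then take $\delta_m$ close to one. We get $\|\nu\|+\|d\|+\|\hat w-w\|=o(1)$. Now use (4). ∎

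### Deviations

For the rest of this appendix, follower $j$ uses any strategy with
$$J^j_\delta\le J^j(Y)+1,\tag{6}$$
and all other players follow the construction. We drop the index $j$ from $q^j$, $N_j$ and $V_j$.

**Lemma 3.** If $L$ and $h$ are large enough, then $\|d\|=o(1)$, every test satisfies $\mathbb E_\delta g=o(1)$, and
$$J^j_\delta=\|C_js+q\|^2+\|P_j\nu\|^2+o(1).$$
Moreover, $\|P_j\nu\|\ge\kappa\|\nu\|$ for a constant $\kappa>0$ that does not depend on $m$.

*Proof.* By (A2) and (6), $\|a^j\|=O(1)$. Hence $\|d\|\le c_m$, and so $\mathbb E_\delta f<\infty$.

The $\nu_t$ are martingale differences. Thus $\|P_j\nu\|^2$ equals $\mathbb E_\delta f$ times the sum over $k$ of $\delta^k$ times the squared norm of the leader's columns of $P_{j,k}$. By (A3), $\|P_j\nu\|\ge\kappa\|\nu\|$.

By (4),
$$C_js+P_ja=C_js+q+P_jd+P_j\nu .$$
So (6) gives $\|P_j\nu\|\le c_m$, and hence $\mathbb E_\delta f\le c_m$. This bound does not depend on $L$. Choose $L\ge mc_m$. The definition of $f$ and (5) now give $\|d\|=o(1)$ and $\mathbb E_\delta g\le o(1)$. The latter holds for both signs of each test.

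It remains to bound the cross terms with $P_j\nu$. The noise $\nu_t$ is centered given the past and the entire path of $s$, so $\langle C_js,P_j\nu\rangle=0$. Since $q$ is bounded,
$$|\langle q,P_j\nu\rangle|\le c_m\,\mathbb E_\delta|\nu|\le c_m\|\nu\|^2/h .$$
This is $o(1)$ for large $h$. ∎

Define the errors $\Delta=w-\hat w$ and $e=s-\hat s$. They satisfy
$$e_t=Ae_{t-1}+E\Delta_t .\tag{7}$$
By the tests, $\|\Delta\|$ and $\|e\|$ are $O(1)$. The next lemma shows that the follower can misreport only forgeable shocks.

**Lemma 4.** $\|\Delta-VV^\top\Delta\|=o(1)$ and $\|e-NN^\top e\|=o(1)$.

*Proof.* The space $\mathcal F_j^\perp$ is spanned by the rows of $H_{-j}A^kE$ and the columns of $\Psi_k^{-j}$, for $k\le n$. We show that $\|v^\top\Delta\|=o(1)$ for each such vector $v$.

*Rows of $H_{-j}A^kE$.* Suppose that $\|b^\top e\|=o(1)$ for a fixed vector $b$. By (7),
$$b^\top E\hat w_t=b^\top Ew_t+b^\top Ae_{t-1}-b^\top e_t .$$
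The first two terms on the right are orthogonal. The test of $\hat w_t\hat w_t^\top$ gives $\|b^\top E\hat w\|^2=\|b^\top Ew\|^2+o(1)$. Hence $\|b^\top Ae\|=o(1)$, and then $\|b^\top E\Delta\|=o(1)$.

The rows of $H_{-j}$ satisfy the hypothesis, because $H_{-j}e=y^{-j}-\hat y^{-j}$. Induction on $k$ completes this case.

*Columns of $\Psi_k^{-j}$.* For $k\le n$ and $t>k$, consider the centered Gaussian vector
$$\psi=\sum_{l=0}^k(\Psi^{-j}_{k-l})^\top w_{t-l}-\eta^{-1}\xi^{-j}_{t-k}.$$
Recall that $\Psi$ inverts $(HA^lE)_l$. For $\tau\le t$, the covariance of $y_\tau$ with the sum is therefore zero, except that $y^{-j}_{t-k}$ has covariance $I$ with it. It follows that $\psi$ is uncorrelated with, and hence independent of, the family
$$(y^j_\tau)_{\tau\le t},\qquad(y_\tau^{-j}+\eta\xi_\tau^{-j})_{\tau\le t},\qquad(\xi^{-j}_\tau)_{\tau\le t-n-1}.$$
All messages up to time $t$ are functions of this family, the deviator's seed, and the randomness used for fines. Thus $\mathbb E[\hat w_t\psi^\top]=0$.

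The other players disclose their noises with error at most $\eta^2$. So the last test gives
$$\sum_{l=0}^k\mathbb E_\delta[\hat w_tw_{t-l}^\top]\,\Psi^{-j}_{k-l}=\eta^{-1}\mathbb E_\delta[\hat w_t(\xi_{t-k}^{-j})^\top]+o(1)=\Psi_k^{-j}+o(1).\tag{8}$$

Assume the claim for the columns of $\Psi_0^{-j},\dots,\Psi_{k-1}^{-j}$. In the terms of (8) with $l\ge1$, we may then replace $w_{t-l}$ by $\hat w_{t-l}$. These terms are $o(1)$ by the tests of $\hat w_t\hat w_{t-l}^\top$. Hence $\mathbb E_\delta[\hat ww^\top]v=v+o(1)$ for each column $v$ of $\Psi_k^{-j}$, and
$$\|v^\top\Delta\|^2=|v|^2-2|v|^2+|v|^2+o(1)=o(1).$$

This proves the first assertion. The second follows from (7) and the stability of $A$. ∎

Write $Z_j(Y)=\Pi E_j$, with $Q=\Pi-A_j^\top\Pi A_j\succeq0$.

**Lemma 5.** Every deviation that satisfies (6) has
$$J^j_\delta=J^j(Y)+\|Q^{1/2}N^\top e\|^2+\|P_j\nu\|^2+o(1).\tag{9}$$

*Proof.* Put $\tilde Z=-\sum_k(A^\top)^kC_j^\top(P_jY)_k$, so that $Z_j(Y)=N^\top\tilde ZV$. Future innovations are independent of present reports. Thus $\mathbb E[s_{t+k}\hat w_t^\top]=A^k\mathbb E[s_t\hat w_t^\top]$, and
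$$\langle C_js,q\rangle=-\langle s,\tilde Z\hat w\rangle+o(1).$$
On the other hand,
$$J^j(Y)=\|C_js\|^2+\sum_k|(P_jY)_k|^2-2\langle s,\tilde Zw\rangle .$$
The test of $|q_t|^2$ therefore gives
$$\|C_js+q\|^2=J^j(Y)+2\langle s,\tilde Z\Delta\rangle+o(1).\tag{10}$$

Let $\Xi=\mathbb E_\delta[es^\top]$. The test of $\hat s_t\hat s_t^\top$ gives
$$\Xi+\Xi^\top=\mathbb E_\delta[ee^\top]+o(1).\tag{11}$$
By Lemma 4, $I-NN^\top$ annihilates $\Xi$ and $\mathbb E_\delta[ee^\top]$ up to $o(1)$. By (11), it does the same to $\Xi^\top$. Thus $\Xi=N\Xi_jN^\top+o(1)$, where $\Xi_j=N^\top\Xi N$. Equation (7) now gives
$$E\,\mathbb E_\delta[\Delta s^\top]=\Xi-A\Xi A^\top+o(1)=N(\Xi_j-A_j\Xi_jA_j^\top)N^\top+o(1).$$
Since $E$ is injective, this identity and Lemma 4 imply
$$\mathbb E_\delta[\Delta s^\top]=VV^\top\mathbb E_\delta[\Delta s^\top]NN^\top+o(1).$$
Consequently,
$$\begin{aligned}
\langle s,\tilde Z\Delta\rangle&=\operatorname{tr}\big(\Pi E_jV^\top\mathbb E_\delta[\Delta s^\top]N\big)+o(1)\\
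&=\operatorname{tr}\big(\Pi(\Xi_j-A_j\Xi_jA_j^\top)\big)+o(1)=\operatorname{tr}(Q\Xi_j)+o(1).
\end{aligned}$$
Since $Q$ is symmetric, (11) turns the last trace into $\tfrac12\|Q^{1/2}N^\top e\|^2+o(1)$. Combine this with (10) and Lemma 3. ∎

## Appendix C. Part 2: Leader

*Proof of Theorem 1(a).* Apply Appendix B to $Y^*$. By Lemma 2, honest play costs the leader $V^*+o(1)$ and follower $j$ $J^j(Y^*)+o(1)$. A deviation that violates (6) is unprofitable. By (9), any other deviation gains at most $o(1)$. Take $m$ large. ∎

*Proof of Theorem 1(b).* If $\mathcal F_1=\{0\}$, take $Y=Y^*$. Otherwise, let $\Pi'$ solve $\Pi'-A_1^\top\Pi'A_1=I$. In (2), replace $\Lambda_1$ by $\Lambda_1+\beta W_1^{-1}\Pi'E_1$. For small $\beta>0$, this gives an implementable plan $Y$ with $Q\succ0$ and $J^0(Y)\le V^*+\varepsilon/2$.

Apply Appendix B to $Y$. By Lemma 2, every $(1/m)$-best response costs the follower at most $J^1(Y)+o(1)$. Then (9), together with Lemmas 3 and 4, gives $\|e\|+\|\nu\|+\|d\|=o(1)$. By (7), $\|\Delta\|=o(1)$. By (4), $\|a-Yw\|=o(1)$, so the leader's cost is $J^0(Y)+o(1)$. Fix a large $m$ and put $\varepsilon'=1/m$. The next lemma completes the proof. ∎

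**Lemma 6.** If $M=1$, the follower has an exact best response to the constructed strategy for every $\delta\in[\delta_m,1)$.

*Proof.* Let $\omega=(w,\xi^0)$ be the exogenous path, and put $r_t=a_t^1-p_t^1$. The follower's information at time $t$ is equivalent to $(\mathcal I_t,r_{1:t-1},\nu_{1:t-1})$, where $\mathcal I_t=(y^1_{\le t},\mu^0_{1:t-1})$ is a function of $\omega$.

A law of $(\omega,r,\nu)$ with the correct marginal on $\omega$ comes from a strategy if and only if, for every $t$:

1. $(r_{1:t},\nu_{1:t-1})$ is conditionally independent of $\omega$ given $\mathcal I_t$;
2. given $(\omega,r_{1:t},\nu_{1:t-1})$, the noise $\nu_t$ has its prescribed law.

Necessity is immediate. For sufficiency, draw $r_t$ from its conditional law given the follower's information.

Take a minimizing sequence of such laws. By the proof of Lemma 3, each $r_t$ and $\nu_t$ is bounded in $L^2$ along it, so a subsequence converges weakly. The marginal on $\omega$ is fixed. Hence expectations converge for all bounded functions that are measurable in $\omega$ and continuous in $(r,\nu)$ [23].

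Condition 1 says that
$$\mathbb E\big[F(r_{1:t},\nu_{1:t-1})\,(G(\omega)-\mathbb E[G\mid\mathcal I_t])\big]=0$$
for all bounded continuous $F$ and bounded measurable $G$. It therefore passes to the limit. So does condition 2, because the prescribed law is weakly continuous in $r_{1:t-1}$.

The stage costs are nonnegative, measurable in $\omega$, and continuous in $(r,\nu)$. The total cost is thus lower semicontinuous, and the limit law is optimal. ∎

## Appendix D. Proof of the converse

We first construct deviations that no strategy of the leader can detect. Fix a follower $j$. For a matrix $\Gamma$ of the same size as $E_j$, put
$$\mathcal G(\Gamma)=\sum_{k\ge0}A_j^k\Gamma\Gamma^\top(A_j^\top)^k .$$
By Definition 2, the follower can compute $\omega_t=V_j^\top w_t$.

**Lemma 7.** Suppose that $\mathcal G(\Gamma)\prec\mathcal G(E_j)$. Put $\Gamma_t=0$ for $t\le t_0$ and $\Gamma_t=\Gamma$ afterwards, with $t_0$ large. From $(\omega_t)_{t\ge1}$ and fresh Gaussian noise, the follower can causally generate an i.i.d. standard Gaussian sequence $\omega'$ such that
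$$\rho_t=A_j\rho_{t-1}+E_j\omega_t-\Gamma_t\omega_t',\qquad\rho_0=0,$$
is independent of $\omega'_{1:t}$.

*Proof.* For large $t_0$, all the matrices
$$\Omega_t=\sum_{k<t}A_j^k(E_jE_j^\top-\Gamma_{t-k}\Gamma_{t-k}^\top)(A_j^\top)^k$$
are positive semidefinite. Suppose that $\rho_{t-1}$ has covariance $\Omega_{t-1}$ and is independent of $\omega'_{1:t-1}$. Then $\rho_t^-=A_j\rho_{t-1}+E_j\omega_t$ is independent of $\omega'_{1:t-1}$ and has covariance $\Omega_t+\Gamma_t\Gamma_t^\top$.

This covariance dominates $\Gamma_t\Gamma_t^\top$. So a linear function of $\rho_t^-$ plus fresh noise gives a standard Gaussian vector $\omega_t'$ with $\mathbb E[\rho_t^-\omega_t'^\top]=\Gamma_t$. Then $\rho_t$ has covariance $\Omega_t$ and is uncorrelated with $\omega'_{1:t}$. All these variables are jointly Gaussian. ∎

*Proof of Theorem 2.* Pass to a subsequence along which the leader's cost converges to its lower limit. We may assume that this limit is finite. By (A2), $\|a\|$ is then bounded. We suppress the index $m$.

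*Step 1: a limiting plan.* Define
$$\bar Y_k=\sum_{\tau\ge1}\theta_\tau\,\mathbb E[a_{\tau+k}w_\tau^\top].$$
Bessel's and Jensen's inequalities give $\sum_k\delta^k|\bar Y_k|^2\le\|a\|^2$.

Actions before time $\tau$ are independent of $w_\tau$. Applying the same inequalities to $C_0s+P_0a$ therefore gives
$$J^0_\delta\ge\sum_k\delta^k|C_0A^kE+(P_0\bar Y)_k|^2 .\tag{12}$$
The action $a_t^i$ depends on $w_t$ only through $H_iEw_t$. So $\bar Y_0$ has the form required of a plan.

Along a further subsequence, $\bar Y$ converges coefficientwise to a plan $Y$. By Fatou's lemma, $\lim J^0_\delta\ge J^0(Y)$.

*Step 2: an undetectable deviation.* Take $\Gamma$ and $\omega'$ as in Lemma 7. Put $w_t'=w_t+V_j(\omega_t'-\omega_t)$ for $t\ge1$, and $w'_t=w_t$ for $t\le0$. Then $w'$ has the same law as $w$. The stationary process $s'$ driven by $w'$ satisfies
$$s_t-s_t'=N_j\Big(\rho_t+\sum_{\tau=1}^tA_j^{t-\tau}(\Gamma_\tau-E_j)\omega_\tau'\Big).\tag{13}$$
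Since $H_{-j}N_j=0$, the other players' observations are the same under $s$ and $s'$.

Let follower $j$ apply his equilibrium strategy to $H_js'$, which he can compute. Then $(w',a)$ has the law that $(w,a)$ has in equilibrium. Also $\|C_js\|=\|C_js'\|$. His cost therefore changes by $2\langle C_j(s-s'),P_ja\rangle$.

The term $\rho_t$ in (13) is centered and independent of $a_{1:t}$, so it contributes nothing. Replacing $\Gamma_\tau$ by $\Gamma$ for $\tau\le t_0$ causes an error of order $\sqrt{(1-\delta)t_0}\,\|P_ja\|$, by the Cauchy–Schwarz inequality. The change in cost is thus
$$2\sum_k\delta^k\operatorname{tr}\big[(\Gamma-E_j)^\top(A_j^\top)^kN_j^\top C_j^\top(P_j\bar Y)_kV_j\big]+o(1).$$
It is at least $-\varepsilon_m$. Since $A_j^k$ decays geometrically and $\delta^{k/2}(P_j\bar Y)_k$ is bounded, we can pass to the limit:
$$\operatorname{tr}\big[(E_j-\Gamma)^\top Z_j(Y)\big]\ge0 .\tag{14}$$

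*Step 3: the Lyapunov inequality.* Controllability gives $\mathcal G(E_j)\succ0$. By scaling $\Gamma$, inequality (14) extends to all $\Gamma$ with $\mathcal G(\Gamma)\preceq\mathcal G(E_j)$. So $E_j$ maximizes $\operatorname{tr}(\Gamma^\top Z_j(Y))$ over this set.

The map $\mathcal G$ is convex in the semidefinite order, and $\Gamma=0$ is strictly feasible. By Lagrange duality, there is $Q\succeq0$ such that $E_j$ is an unconstrained maximizer of
$$2\operatorname{tr}(\Gamma^\top Z_j(Y))-\operatorname{tr}(Q\mathcal G(\Gamma)).$$
The last trace equals $\operatorname{tr}(\Gamma^\top\Pi\Gamma)$, where $\Pi=\sum_k(A_j^\top)^kQA_j^k$. The first-order condition is $Z_j(Y)=\Pi E_j$, and $\Pi-A_j^\top\Pi A_j=Q$.

This holds for every follower, so $Y$ is implementable. By Lemma 1, $\lim J^0_\delta\ge V^*$.

*Step 4: uniqueness.* Suppose that $J^0_\delta\to V^*$. By Lemma 1, every subsequential limit of $\bar Y$ is $Y^*$. Put $O_k^*=C_0A^kE+(P_0Y^*)_k$. Then
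$$\langle C_0s+P_0a,\,O^*w\rangle=\sum_k\delta^k\operatorname{tr}\big[O_k^{*\top}\big(C_0A^kE+(P_0\bar Y)_k\big)\big]\to V^*,$$
because (12) bounds the weighted coefficients in $\ell^2$. The squared norms of both arguments also tend to $V^*$, so the norm of their difference tends to zero.

At time $t$ this difference equals $(P_0(a-Y^*w))_t+C_0A^ts_0$. The second term has vanishing norm. By (A2), $\|a-Y^*w\|\to0$. ∎
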